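# A direct proof of the local alignment kernel theorem

Claude

*Autonomous unpublished manuscript*

Vert, Saigo and Akutsu (2004) proved that their local alignment kernel, defined as a series of convolutions, is the sum of the exponentiated scores of all local alignments, and that the Smith-Waterman score is a limit of its rescaled logarithm. We prove this theorem by one change of summation variable and one two-sided bound, with no induction and no auxiliary lemma. The proof holds for every substitution matrix and every gap function. We then give short, self-contained derivations of positive definiteness and of the dynamic programming algorithm.

## 1 Introduction

Biological sequences are commonly compared through the score of their best local alignment (Smith and Waterman, 1981). Kernel methods need a positive definite similarity, which this score does not always provide. Building on Haussler (1999) and Watkins (2000), Vert, Saigo and Akutsu (2004), cited below as VSA, constructed a substitute called the local alignment (LA) kernel. Their main result, VSA theorem 1.7, identifies this kernel with a sum over alignments and relates it to the Smith-Waterman score.

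Their proof introduces the auxiliary class of alignments that end at the last letters of both strings. It establishes a formula for this class by induction on the number of aligned pairs, using a bijection that deletes the last pair. A second regrouping then removes the constraint on the endpoints. This is the only complete written proof we know. Later treatments such as Katrenko et al. (2010) and Chen et al. (2019) recall the construction or quote the theorem. Other work concerns general criteria for positive definiteness (Cortes et al., 2004; Shin and Kuboyama, 2008; Shin, 2014) or the expressiveness of alignment kernels (Amin et al., 2025).

The point of this note is that all of these steps can be dropped: the two sides of the identity are the same sum, term by term. The idea is already present in the informal description that VSA give of their convolution in their section 1.4. To turn it into a proof, it is enough to index the terms by sets of positions, as Lodhi et al. (2002) and Chen et al. (2019) do for subsequence kernels. The correspondence involved is elementary and may be familiar to specialists. Our contribution is the shorter complete argument.

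Sections 2 and 3 define alignments and convolutions. Section 4 states the theorem and its consequence for positive definiteness, and section 5 treats computation. Section 6 compares the arguments with the original ones. The entire proof of the main theorem is in appendix A. Appendices B and C concern only its consequences.

## 2 Sequence Local Alignment

### 2.1 Basic Notations

We write $\mathcal X$ for the set of finite strings over a finite alphabet $\mathcal A$, including the empty string $\epsilon$. A string $\mathbf x$ has length $|\mathbf x|$ and letters $x_1,\dots,x_{|\mathbf x|}$, and juxtaposition denotes concatenation.

We fix a substitution matrix $S\in\mathbb R^{\mathcal A\times\mathcal A}$ and a gap function $g:\{0,1,2,\dots\}\to\mathbb R$, where $g(r)$ is the cost of skipping $r$ consecutive letters. Both are arbitrary. Empty sums equal $0$ and empty products equal $1$.

### 2.2 Alignments and Smith-Waterman Score

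**Definition 1.** *An alignment of size $n\ge0$ between $\mathbf x$ and $\mathbf y$ is a pair $\pi=(I,J)$ of sets of positions*
$$I=\{i_1<\dots<i_n\}\subseteq\{1,\dots,|\mathbf x|\},\qquad J=\{j_1<\dots<j_n\}\subseteq\{1,\dots,|\mathbf y|\}.$$
*The set of alignments of all sizes is denoted by $\Pi(\mathbf x,\mathbf y)$.*

**Definition 2.** *The score of $\pi=(I,J)$ is*
$$s(\pi):=\sum_{t=1}^{n}S(x_{i_t},y_{j_t})-G(I)-G(J),\qquad\text{where}\quad G(I):=\sum_{t=1}^{n-1}g(i_{t+1}-i_t-1).\tag{1}$$
*The Smith-Waterman score is $SW(\mathbf x,\mathbf y):=\max_{\pi\in\Pi(\mathbf x,\mathbf y)}s(\pi)$.*

In particular, there is exactly one alignment of size $0$, and its score is $0$.

## 3 Convolution Kernels

A *string kernel* is a symmetric function $k:\mathcal X^2\to\mathbb R$ whose finite Gram matrices are all positive semidefinite. The following operation is due to Haussler (1999).

**Definition 3.** *The convolution of functions $k_1,\dots,k_p:\mathcal X^2\to\mathbb R$ is*
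$$k_1\star\dots\star k_p(\mathbf x,\mathbf y):=\sum_{\substack{\mathbf x=\mathbf x_1\cdots\mathbf x_p\\ \mathbf y=\mathbf y_1\cdots\mathbf y_p}}\ \prod_{t=1}^p k_t(\mathbf x_t,\mathbf y_t),\tag{2}$$
*where the sum runs over all factorizations of the two strings into $p$ possibly empty pieces.*

Cutting a string in stages yields the same factorizations as cutting it all at once, so (2) agrees with the iterated binary convolution.

## 4 Local Alignment Kernels

For $\beta\ge0$, put $Q(a,b):=\exp(\beta S(a,b))$ for letters $a,b$. The construction of VSA uses three functions:
$$k_0(\mathbf x,\mathbf y):=1,\qquad k_a(\mathbf x,\mathbf y):=\begin{cases}Q(\mathbf x,\mathbf y)&\text{if }|\mathbf x|=|\mathbf y|=1,\\0&\text{otherwise,}\end{cases}$$
$$k_g(\mathbf x,\mathbf y):=\exp\big(-\beta g(|\mathbf x|)-\beta g(|\mathbf y|)\big).$$
Set $k_{(0)}:=k_0$ and, for $n\ge1$,
$$k_{(n)}:=k_0\star(k_a\star k_g)^{\star(n-1)}\star k_a\star k_0,$$
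which is a convolution of $2n+1$ factors. The LA kernel is $k_{LA}^{(\beta)}:=\sum_{n\ge0}k_{(n)}$.

We can now state VSA theorem 1.7, with an explicit rate added to its second assertion. It is proved in appendix A.

**Theorem 4.** *For all $\mathbf x,\mathbf y\in\mathcal X$ and $\beta\ge0$,*
$$k_{LA}^{(\beta)}(\mathbf x,\mathbf y)=\sum_{\pi\in\Pi(\mathbf x,\mathbf y)}\exp(\beta s(\pi)).\tag{3}$$
*For $\beta>0$,*
$$0\le\frac1\beta\ln k_{LA}^{(\beta)}(\mathbf x,\mathbf y)-SW(\mathbf x,\mathbf y)\le\frac{(|\mathbf x|+|\mathbf y|)\ln2}{\beta}.\tag{4}$$
*In particular, $\beta^{-1}\ln k_{LA}^{(\beta)}(\mathbf x,\mathbf y)\to SW(\mathbf x,\mathbf y)$ as $\beta\to+\infty$.*

**Gap conventions.** The formulas printed in VSA disagree with each other by a shift and a sign. Call their gap function $h$. Their score (1.1) subtracts $h(i_{t+1}-i_t)$, whereas their kernel (1.7) adds $h(i_{t+1}-i_t-1)$. For $\mathbf x=\mathbf y=aa$, $S=0$, $h(0)=0$ and $h(1)=1$, a literal reading of their identity would give $6=5+\exp(-2\beta)$. Since our $g$ is unrestricted, theorem 4 covers each natural correction:

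- $g=-h$ keeps their kernel as printed and gives the score used in their own proof.
- $g(r)=h(r+1)$ keeps their score as printed and adjusts the kernel.
- $g=h$ is the usual convention, in which Chen et al. (2019) quote the theorem.

VSA show that $k_{LA}^{(\beta)}$ is a string kernel whenever $k_a$ is one, by invoking Haussler's theorem on convolutions. In appendix B we obtain this directly from (3), together with the converse.

**Corollary 5.** *For every $g$ and every $\beta\ge0$, the function $k_{LA}^{(\beta)}$ is a string kernel if and only if the matrix $Q$ is symmetric and positive semidefinite.*

## 5 Kernel Computation

For affine gap functions, the sum (3) can be evaluated in $O(|\mathbf x||\mathbf y|)$ operations. The next statement is VSA theorem 1.8, with the signs of $d$ and $e$ following our convention. It is proved in appendix C.

**Theorem 6.** *Suppose that $g(0)=0$ and $g(r)=d+e(r-1)$ for $r\ge1$, and put $D=\exp(-\beta d)$ and $E=\exp(-\beta e)$. Let the tables $M,X,Y,X_2,Y_2$ vanish when $i=0$ or $j=0$. For $1\le i\le|\mathbf x|$ and $1\le j\le|\mathbf y|$, let*
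$$\begin{aligned}
M(i,j)&=Q(x_i,y_j)\,\big[1+(M+X+Y)(i-1,j-1)\big],\\
X(i,j)&=D\,M(i-1,j)+E\,X(i-1,j),\\
Y(i,j)&=D\,(M+X)(i,j-1)+E\,Y(i,j-1),\\
X_2(i,j)&=M(i-1,j)+X_2(i-1,j),\\
Y_2(i,j)&=(M+X_2)(i,j-1)+Y_2(i,j-1).
\end{aligned}$$
*Then*
$$k_{LA}^{(\beta)}(\mathbf x,\mathbf y)=1+\sum_{i,j}M(i,j)=1+(M+X_2+Y_2)(|\mathbf x|,|\mathbf y|).\tag{5}$$

The middle expression shows that a running total can replace the tables $X_2$ and $Y_2$.

## 6 Discussion and Conclusion

The original proof of theorem 4 builds the convolution one aligned pair at a time. Each partial convolution ends on an aligned pair, which is why that proof needs alignments with fixed endpoints, an inductive lemma about them, and a final step to free the endpoints. Expanding all $2n+1$ factors at once removes these three steps. The only combinatorial fact still needed is that marking $n$ letters of a string is the same as cutting the string around those letters.

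The consequences also become more elementary. Positive definiteness needs only a square root of $Q$, in place of closure theorems for convolutions and pointwise limits. For the algorithm, VSA introduce three classes of alignments and a modified score, and state five identities to be proved by simultaneous induction. Here only the table $M$ needs an interpretation in terms of alignments, because the other four are weighted partial sums of it.

## Appendix A: Proof of Theorem 4

Let $n\ge1$. By (2), $k_{(n)}(\mathbf x,\mathbf y)$ is a sum over pairs of factorizations
$$\mathbf x=\mathbf u_0\,a_1\,\mathbf u_1\cdots a_n\,\mathbf u_n,\qquad \mathbf y=\mathbf v_0\,b_1\,\mathbf v_1\cdots b_n\,\mathbf v_n,$$
in which we may take all $a_t$ and $b_t$ to be single letters, since $k_a$ vanishes otherwise.

Index such a factorization of $\mathbf x$ by the positions $I=\{i_1<\dots<i_n\}$ of $a_1,\dots,a_n$. Every set of $n$ positions occurs exactly once, because the $\mathbf u_t$ must be the possibly empty stretches before, between and after those positions. In particular, $|\mathbf u_t|=i_{t+1}-i_t-1$ for $0<t<n$. Index the factorization of $\mathbf y$ by $J$ in the same way. The sum now runs over the alignments $\pi=(I,J)$ of size $n$, and by (1) its general term is
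$$\prod_{t=1}^{n}k_a(a_t,b_t)\prod_{t=1}^{n-1}k_g(\mathbf u_t,\mathbf v_t)=\exp\Big(\beta\sum_{t=1}^nS(x_{i_t},y_{j_t})-\beta G(I)-\beta G(J)\Big)=\exp(\beta s(\pi)).$$
For $n=0$, $k_{(0)}=1$ is the term of the empty alignment. Summing over $n$ gives (3).

The sum (3) has at most $2^{|\mathbf x|+|\mathbf y|}$ terms. They are all positive, and the largest is $\exp(\beta SW(\mathbf x,\mathbf y))$. Hence
$$\exp(\beta SW(\mathbf x,\mathbf y))\le k_{LA}^{(\beta)}(\mathbf x,\mathbf y)\le2^{|\mathbf x|+|\mathbf y|}\exp(\beta SW(\mathbf x,\mathbf y)).$$
Taking logarithms and dividing by $\beta>0$ gives (4). ∎

## Appendix B: Proof of Corollary 5

We use gap-weighted subsequence features, which go back to Lodhi et al. (2002). Chen et al. (2019) relate such features to the LA kernel for linear gap functions, and Cuturi et al. (2007) use an analogous construction for time series.

Suppose that $Q$ is symmetric and positive semidefinite, and write $Q=RR^\top$ with $R\in\mathbb R^{\mathcal A\times\mathcal A}$. For $n\ge0$ and $\mathbf w\in\mathcal A^n$, put
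$$\phi_{\mathbf w}(\mathbf x):=\sum_{\substack{I\subseteq\{1,\dots,|\mathbf x|\}\\|I|=n}}\exp(-\beta G(I))\prod_{t=1}^nR(x_{i_t},w_t).$$
This vanishes for $n>|\mathbf x|$, so each string has finitely many nonzero features. By distributivity,
$$\sum_{\mathbf w\in\mathcal A^n}\prod_{t=1}^nR(x_{i_t},w_t)R(y_{j_t},w_t)=\prod_{t=1}^nQ(x_{i_t},y_{j_t}).$$
Thus (3) reads $k_{LA}^{(\beta)}(\mathbf x,\mathbf y)=\sum_{\mathbf w\in\mathcal X}\phi_{\mathbf w}(\mathbf x)\phi_{\mathbf w}(\mathbf y)$. This is an inner product, hence a string kernel.

Conversely, suppose that $k_{LA}^{(\beta)}$ is a string kernel. By (3), it equals $1+Q(a,b)$ on a pair of letters, so $Q$ is symmetric. It equals $1$ when either argument is $\epsilon$. Given real numbers $(c_a)_{a\in\mathcal A}$, set $c_\epsilon=-\sum_ac_a$. The constant $1$ then contributes nothing to the quadratic form, and
$$0\le\sum_{\mathbf x,\mathbf y\in\mathcal A\cup\{\epsilon\}}c_{\mathbf x}c_{\mathbf y}\,k_{LA}^{(\beta)}(\mathbf x,\mathbf y)=\sum_{a,b\in\mathcal A}c_ac_b\,Q(a,b).\qquad∎$$

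## Appendix C: Proof of Theorem 6

The argument is a sum-product version of the treatment of affine gaps by Gotoh (1982). Put $\gamma(r)=\exp(-\beta g(r))$, so that $\gamma(0)=1$ and $\gamma(r)=DE^{r-1}$ for $r\ge1$. The indices $p,q$ below start at $1$. Unrolling the recursions for $X$ and $Y$ gives
$$X(i,j)=\sum_{p<i}\gamma(i-p)M(p,j),\qquad Y(i,j)=\sum_{q<j}\gamma(j-q)(M+X)(i,q).$$
Since $\gamma(0)=1$, it follows that
$$(M+X+Y)(i,j)=\sum_{p\le i,\;q\le j}\gamma(i-p)\,\gamma(j-q)\,M(p,q).\tag{6}$$
The recursions for $X_2,Y_2$ are those for $X,Y$ with $D$ and $E$ replaced by $1$. The same calculation therefore gives $(M+X_2+Y_2)(i,j)=\sum_{p\le i,\,q\le j}M(p,q)$, which proves the second equality in (5).

Substituting (6) into the recursion for $M$ gives
$$M(i,j)=Q(x_i,y_j)\Big[1+\sum_{p<i,\;q<j}\gamma(i-p-1)\,\gamma(j-q-1)\,M(p,q)\Big].\tag{7}$$
Let $W(i,j)$ be the sum of $\exp(\beta s(\pi))$ over the alignments whose last pair of positions is $(i,j)$. Such an alignment either consists of this pair alone, or is obtained by appending it to a unique alignment with last pair $(p,q)$, where $p<i$ and $q<j$. By (1), $W$ therefore satisfies (7) as well. Since (7) determines a table row by row, $M=W$. Grouping the nonempty alignments in (3) by their last pair now gives the first equality in (5). ∎
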